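# Prediction Markets and Multilinear Extensions: A Short Proof of Conitzer's Realization Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In Conitzer's state-based model of prediction markets, every coalition of agents has a probability for the event being predicted, obtained by pooling its members' reports. Conitzer showed that any assignment of numbers strictly between 0 and 1 to the coalitions arises in this way, from some prior and some profile of reports. His proof builds the prior by induction over the coalitions. We give a proof that writes the prior down directly and verifies it by computing a single expectation. It also shows that the signals can be taken to be independent and identically distributed under the prior. The same construction determines exactly which assignments are possible when the values 0 and 1 are allowed.

## 1 Introduction

A *prediction market* pays agents for information about an uncertain event. When several agents contribute, we must decide how to divide the payment among them. Conitzer [1] treats this as a cooperative game, in which the value of a coalition is determined by the probability of the event given that coalition's reports. To know which games can occur, we need to know how the probabilities of different coalitions constrain one another.

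For example, suppose that the prior probability of the event is 1/2, and that each of two reports, taken alone, raises it to 3/4. Can the two together lower it to 1/4? They can. Theorem 1 of [1], which we call the *realization theorem*, says that for any number of agents there are no constraints at all, provided that the probabilities lie strictly between 0 and 1.

The only earlier proof that we know of is the one in [1]. It introduces two unknown weight functions on the signal vectors and expresses each coalition's probability as a ratio of sums of these weights. It then solves the resulting $2^n$ equations by downward induction on the size of the coalition. At each step, the new weights must compensate for those already chosen while remaining valid probability weights.

Our goal is to prove the theorem without solving any equations. We extend the desired probabilities to a multilinear polynomial, and let the event happen with probability equal to this polynomial evaluated at the signals. If the signals are independent and have mean zero, then averaging over an unreported signal is the same as setting it to zero. This handles all coalitions at once. The only thing to be chosen is one small positive number.

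The ingredients are not new. The multilinear extension of a game is due to Owen [6]. The fact that, for a multilinear function of independent variables, conditioning amounts to replacing the unobserved variables by their means is standard; see, for example, Theorem 2 of Fumagalli et al. [2]. Two-valued variables with mean zero are the basis of biased Fourier analysis [5], and the same small negative value appears in the natural unbiased estimator for lossy population recovery [4]. Gilio and Ingrassia [3] study the related question of when every assessment in a given set of conditional probability assessments is coherent. Our contribution is the use of these ingredients to prove the realization theorem. We rely on no result from any of these papers.

The other theorem in [1] is an axiomatization of the pivotal information mechanism. For completeness we prove it in Section 4, but there we only condense the original argument.

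## 2 Background

In this section, we recall the model and the two facts about multilinear extensions that we need. Let $N=\{1,\ldots,n\}$ be the set of agents, and let $\mathbf 1_C\in\{0,1\}^n$ be the indicator vector of a coalition $C\subseteq N$.

### 2.1 The state-based model

An *instance* consists of a set of states $S$, a prior $P$ on $S$, an event $E\subseteq S$, and a report $\hat S_i\subseteq S$ for each agent $i$, where $P(\bigcap_{i\in N}\hat S_i)>0$. A report lists the states that the agent has not ruled out. Signals are *deterministic* if each agent has a partition of $S$ and observes the cell containing the true state. A truthful agent reports this cell.

**Definition 1 ([1])** *The* pre-characteristic function *of an instance is*
$$\pi(C)=P\Big(E\,\Big|\,\bigcap_{j\in C}\hat S_j\Big)\qquad(C\subseteq N),$$
*where the empty intersection is $S$.*

### 2.2 Multilinear extensions

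The *multilinear extension* [6] of a function $\psi:2^N\to\mathbb R$ is the polynomial
$$\Psi(x)=\sum_{D\subseteq N}\psi(D)\prod_{i\in D}x_i\prod_{i\notin D}(1-x_i)\qquad(x\in\mathbb R^n).$$
At $x=\mathbf 1_C$, only the term $D=C$ survives, so
$$\Psi(\mathbf 1_C)=\psi(C).\tag{1}$$
In each term, the factors involve different coordinates. Hence, if $X$ has independent coordinates, each taking finitely many real values, then
$$\mathbb E[\Psi(X)]=\Psi(\mathbb E[X]).\tag{2}$$
We note that (2) does not require $X$ to lie in the unit cube.

## 3 Realizing a pre-characteristic function

### 3.1 The construction

We now prove the realization theorem. The first sentence below is Theorem 1 of [1]; the second comes with the construction.

**Theorem 1** *Every function $\psi:2^N\to(0,1)$ is the pre-characteristic function of some instance. The instance can be chosen so that the reports are truthful and the signals are deterministic, two-valued, and independent and identically distributed under the prior.*

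**Proof**: By (1), $\Psi$ takes values in $(0,1)$ on $\{0,1\}^n$. By continuity, it also does so on $\{-\delta,1\}^n$ for some $\delta>0$.

Draw signals $\theta_1,\ldots,\theta_n$ independently from $\{-\delta,1\}$ with mean zero; that is, $P(\theta_i=1)=\delta/(1+\delta)$. Then let $E$ happen with probability $\Psi(\theta)$. A state is a pair $(\theta,x_E)$, where $x_E\in\{0,1\}$ indicates whether $E$ happens, and agent $i$ observes $\theta_i$. Let $\hat S_i=\{\theta_i=1\}$. These are the truthful reports when all signals are 1, which has positive probability.

Conditional on $\bigcap_{j\in C}\hat S_j$, the signals are still independent. Those in $C$ equal 1 and the others have mean 0, so the mean vector is $\mathbf 1_C$. By (2) and (1),
$$\pi(C)=\mathbb E\Big[\Psi(\theta)\,\Big|\,\bigcap_{j\in C}\hat S_j\Big]=\Psi(\mathbf 1_C)=\psi(C).\qquad∎$$

The following example carries out the construction for the numbers in the introduction.

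**Example 1** *Let $\psi(\emptyset)=1/2$, $\psi(\{1\})=\psi(\{2\})=3/4$, and $\psi(\{1,2\})=1/4$. Then $\Psi(x)=\frac12+\frac14x_1+\frac14x_2-\frac34x_1x_2$. Take $\delta=1/4$, so that each signal is 1 with probability $1/5$. The event has probability $1/4$ if both signals are 1, probability $7/8$ if exactly one is, and probability $21/64$ if neither is. Indeed,*
$$\pi(\{1\})=\tfrac15\cdot\tfrac14+\tfrac45\cdot\tfrac78=\tfrac34,\qquad \pi(\emptyset)=\tfrac1{25}\cdot\tfrac14+\tfrac8{25}\cdot\tfrac78+\tfrac{16}{25}\cdot\tfrac{21}{64}=\tfrac12.$$

The proof of Theorem 1 is complete. The next two subsections record further consequences of the same construction.

### 3.2 An explicit parameter

We obtained $\delta$ by continuity, but it can also be given by a formula.

**Proposition 1** *If $m\le\psi(C)\le 1-m$ for all $C$, where $m>0$, then $\delta=m/n$ can be used in the proof of Theorem 1.*

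**Proof**: Fix $x\in\{-\delta,1\}^n$. In the definition of $\Psi(x)$, the coefficients of the numbers $\psi(D)$ sum to $\prod_i(x_i+(1-x_i))=1$. Their absolute values sum to $\prod_i(|x_i|+|1-x_i|)\le(1+2\delta)^n\le e^{2m}$. Therefore,
$$\big|\Psi(x)-\tfrac12\big|\le\big(\tfrac12-m\big)e^{2m}<\tfrac12,$$
because $1-2m<e^{-2m}$. ∎

### 3.3 Allowing probabilities 0 and 1

If a coalition is certain about the event, then further reports cannot change its assessment. It turns out that this is the only restriction.

**Proposition 2** *A function $\psi:2^N\to[0,1]$ is the pre-characteristic function of some instance if and only if, whenever $\psi(C)\in\{0,1\}$ and $C\subseteq D$, we have $\psi(D)=\psi(C)$.*

**Proof**: The condition is necessary, because an event with probability 0 or 1 keeps that probability when we condition on an event of positive probability.

Conversely, suppose that the condition holds. The proof of Theorem 1 applies once we find $\delta>0$ such that $\Psi$ takes values in $[0,1]$ on $\{-\delta,1\}^n$. Consider the point $x$ that equals 1 on $C$ and $-\delta$ elsewhere. If $0<\psi(C)<1$, then $0<\Psi(x)<1$ for all sufficiently small $\delta$, by continuity. If $\psi(C)\in\{0,1\}$, then we observe that only terms with $D\supseteq C$ contribute to $\Psi(x)$. All of these have $\psi(D)=\psi(C)$, and their coefficients sum to 1, so $\Psi(x)=\psi(C)$ for every $\delta$. There are finitely many $C$, so one $\delta$ works for all of them. ∎

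## 4 The pivotal information mechanism

We now turn to the axiomatization. Fix a proper scoring rule $s$ and the outcome $x_E$, and let
$$g(A)=s(P(E|A),x_E)-s(P(E|S),x_E).$$
As is implicit in [1], we consider reports for which these quantities are defined and finite. For a given mechanism and agent, write $r(A|B)$ for her reward when she reports $A$ and the other agents' reports have intersection $B$. An identity involving $r$ is understood to hold for every profile with the indicated intersection. The *pivotal information mechanism* is given by
$$r(A|B)=g(A\cap B)-g(B).\tag{3}$$
In this notation, the properties defined in [1] require the following of every agent:

- *Individual agent:* $r(A|S)=g(A)$.
- *Strong decomposition:* $r(A\cap B|T)=r(B|T)+r(A|B\cap T)$.
- *Weak decomposition:* the same identity, for $T=S$ only.
- *Relative dummy:* $r(A|B)=0$ whenever $B\subseteq A$.

**Theorem 2 ([1])** *The pivotal information mechanism has all four properties, and it is the only mechanism with both the individual agent property and weak decomposition.*

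**Proof**: Under (3), the individual agent property holds because $g(S)=0$. The relative dummy property holds because $A\cap B=B$ when $B\subseteq A$. Both sides of the strong decomposition identity equal $g(A\cap B\cap T)-g(T)$. Conversely, given the individual agent property, weak decomposition reads $g(A\cap B)=g(B)+r(A|B)$, which is (3). ∎

## 5 Future research

Theorem 1, like the original result, prescribes the coalitions' probabilities at a single profile of reports. In our construction, that profile may be very unlikely. It would be interesting to determine, for a given $\psi$, how likely it can be made. One may also ask which functions can be prescribed at several profiles simultaneously, under a common prior.

## References

[1] V. Conitzer. Prediction markets, mechanism design, and cooperative game theory. In *Proceedings of UAI*, pages 101–108, 2009. arXiv:1205.2654.

[2] F. Fumagalli, M. Muschalik, E. Hüllermeier, B. Hammer, and J. Herbinger. Unifying feature-based explanations with functional ANOVA and cooperative game theory. In *Proceedings of AISTATS*, 2025. arXiv:2412.17152.

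[3] A. Gilio and S. Ingrassia. Totally coherent set-valued probability assessments. *Kybernetika*, 34(1):3–15, 1998.

[4] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. In *Proceedings of FOCS*, 2013. arXiv:1302.1515.

[5] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[6] G. Owen. Multilinear extensions of games. *Management Science*, 18(5, part 2):64–79, 1972.
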